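# Locally Weighted Full Covariance Gaussian Density Estimation in $L^1$

Claude

*Autonomous unpublished manuscript*

## Abstract

Vincent and Bengio showed that a Gaussian fitted to the neighborhood of a test point gives a pointwise consistent estimate of a continuous density. We prove that the same estimator, unmodified, converges in $L^1$ for every density $f$ with $\int f(x)\log\log\log(16+|x|+f(x))\,dx<\infty$. In particular, its integral tends to 1. The triple logarithm is optimal in every dimension: under any weaker moment condition the integral can diverge, even for a bounded smooth density. For data with Gaussian noise of width $\tau\to0$ around an $m$-dimensional manifold, the normalized estimator is $L^1$ consistent as soon as $n\tau^{m/2}\to\infty$, whereas Parzen windows fail whenever $n\tau^m\to0$.

## 1 Introduction

High dimensional data often lie close to a low dimensional manifold, and a good density estimator should keep its mass there. Vincent and Bengio [15] proposed to achieve this by local learning. They weight the training points by their distance to the test point, on the scale of its $k$-th neighbor, and fit a full covariance Gaussian to the weighted sample. Their main theorem is pointwise consistency for a fixed continuous density.

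Pointwise consistency does not control the mass of an estimate. The nearest neighbor estimator [9], on which their proof rests, has an infinite integral for every sample. The normalizing factor in [15] is meant to bring the integral close to 1, but this is not proved there. Without it, the estimate cannot safely be used to compute probabilities or to compare likelihoods.

We settle this question. With the usual conditions on the hyper-parameters, the estimator converges in $L^1$ whenever

$$\int f(x)\,\log\log\log\big(16+|x|+f(x)\big)\,dx<\infty \tag{1}$$

(Theorem 1). No continuity, boundedness or truncation is needed, and the covariance regularizer may be zero. No function of smaller order can replace the triple logarithm (Theorem 2).

The closest later analyses concern local likelihood [6, 8], whose Gaussian case uses the same local moments. Strähl, Ziegel and Dümbgen [14] give pointwise expansions for $C^4$ densities, and Gao, Oh and Viswanath [5] use nearest neighbor bandwidths to estimate entropy. Zhao and Lai [16] give $L^1$ bounds for a truncated nearest neighbor estimator under smoothness assumptions. We know of no earlier $L^1$ result for the estimator of [15].

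We also prove the advantage near manifolds that [15] observed experimentally (Theorem 3). For a tube of width $\tau$ around an $m$-dimensional manifold, the bound of Berenfeld, Rosa and Rousseau [1] for Bayesian Gaussian mixtures requires $n\tau^m\to\infty$. The sieve likelihood bound of Chae et al. [3] reaches the scale $n\tau^{m/2}$ up to logarithms, for isotropic noise and a $C^2$ generator, by maximizing over neural networks. Both give rates, which we do not. We obtain consistency under $n\tau^{m/2}\to\infty$ with no logarithmic loss, using a closed-form estimator, and with no smoothness of the density on the manifold or of the noise covariance.

## 2 The Locally Weighted Estimator

Let $X_1,\dots,X_n\in\mathbf R^d$ be distinct and not contained in a hyperplane. This holds almost surely for a sample of size $n>d$ from a density. Fix $\alpha>0$, and let $2\le k\le n/4$ and $\gamma\ge0$. The distance $R(x)$ from $x$ to its $k$-th neighbor is positive and 1-Lipschitz. Put

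$$u_i(x)=\frac{|x-X_i|^2}{2\alpha^2R(x)^2},\qquad w_i=e^{-u_i},\qquad W=\sum_iw_i,\qquad \pi_i=\frac{w_i}W,$$

$$\mu(x)=\sum_i\pi_iX_i,\qquad C(x)=\sum_i\pi_i(X_i-\mu)(X_i-\mu)'+\gamma^2I .$$

With $\mathcal N$ the Gaussian density and $V_j$ the volume of the unit ball of $\mathbf R^j$, the estimator of [15] is

$$f^{WN}(x)=\kappa_d\,\frac kn\,G(x),\qquad G(x)=\mathcal N(x;\mu(x),C(x)),\qquad \kappa_j=\frac{(2\pi)^{j/2}\alpha^j}{V_j}.$$

The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $d$ and $\alpha$. For instance, $W\gtrsim k$.

## 3 Other Estimators Considered

1. The Parzen estimator [11] is $L^1$ consistent for every fixed density [4]. Section 5 shows where it fails near a manifold.

2. The nearest neighbor estimator $k/(nV_dR(x)^d)$ [2, 9] decays like $|x|^{-d}$, so its $L^1$ error is infinite.

3. The variant in [15] that centers the Gaussian at $x$ has covariance $C+(x-\mu)(x-\mu)'$, whose determinant is $O(|x|^2)$. It decays no faster than $1/|x|$, so its $L^1$ error is also infinite.

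4. The local likelihood estimator with the same bandwidth and $\gamma=0$ is $(W/n)\,G$ [5, 14]. Outside the support of $f$ it has a positive limit, because $R(x)$ does. It is therefore not $L^1$ consistent for compactly supported $f$.

Our results thus depend on both the local mean and the factor $k/n$.

## 4 Asymptotic Convergence Analysis

The difficulty is that $G$ is not a density in $x$, and $C(x)$ can be arbitrarily close to singular. Lemmas 1 to 3 bound the mass of $G$ for an arbitrary data set. Lemmas 4 to 6 bring in the sampling.

Let $\Delta^2=(x-\mu)'C^{-1}(x-\mu)$ and $g=(\det C)^{-1/2}e^{-\Delta^2/4}$, so that $G\lesssim g/(1+\Delta^2)$. For an affine function $\ell$, define

$$|\ell|^2=\ell(0)^2+|\nabla\ell|^2,\qquad \|\ell\|_x^2=\ell(\mu(x))^2+\nabla\ell'\,C(x)\,\nabla\ell .$$

By Cauchy–Schwarz, $|\ell(x)|\le(1+\Delta(x)^2)^{1/2}\|\ell\|_x$. The first lemma integrates one coordinate at a time, in the spirit of [12].

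**Lemma 1.** *Let $E\ni0$ be compact with diameter at most 1, and let $A\ge1$. Suppose that for all $x,x'\in E$ and $|\ell|=1$,*

$$|\ell(x)|\le A\|\ell\|_x,\qquad \|\ell\|_{x'}\le A\Big(\|\ell\|_x+\min\big(\|\ell\|_x^{1/2},\,|x-x'|^4\big)\Big).$$

*Then $\int_E(\det C)^{-1/2}\lesssim A^{14d}$.*

**Proof**

Rotate so that the coordinate functions $y_1,\dots,y_d$ are orthogonal for $\|\cdot\|_0$, with norms $\lambda_1\ge\dots\ge\lambda_d$. Let $s_j(x)$ be the minimum of $\|y_j+\ell'\|_x$ over affine functions $\ell'$ of $y_1,\dots,y_{j-1}$. The Cholesky factorization gives $\det C(x)=\prod_js_j(x)^2$. We claim that if $x,x'\in E$ share their first $j-1$ coordinates, then

$$|x_j-x'_j|\lesssim A^{14}s_j(x). \tag{2}$$

Let $\ell$ be the minimizing function for $s_j(x)$, rescaled so that $|\ell|=1$, and let $\lambda=\min(1,\lambda_j)$. We have $|\ell(0)|\le A\|\ell\|_0$ and $\lambda|\nabla\ell|\le\|\ell-\ell(0)\|_0\le2A\|\ell\|_0$, so $\lambda\le3A\|\ell\|_0$. The second hypothesis then gives $\lambda^2\lesssim A^4\|\ell\|_x$, which is trivial if $\|\ell\|_x>1$.

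If $\lambda<1$ and $i\ge j$, then $|x_i|\le A\|y_i\|_x\le2A^2\lambda^{1/2}$, and likewise for $x'$. Hence $|x-x'|\lesssim A^2\lambda^{1/2}$, which also holds if $\lambda=1$. Thus $|x-x'|^4\lesssim A^{12}\|\ell\|_x$. It follows that $\|\ell\|_{x'}\lesssim A^{13}\|\ell\|_x$ and $|\ell(x)-\ell(x')|\lesssim A^{14}\|\ell\|_x$. Undoing the rescaling proves (2).

Let $\bar s_j(x_1,\dots,x_{j-1})$ be the minimum of $s_j$ over the points of $E$ with these first coordinates. By (2), their $j$-th coordinates lie in an interval of length $\lesssim A^{14}\bar s_j$. Now integrate $\prod_j\bar s_j^{-1}$ over $E$ in the order $x_d,\dots,x_1$.

*Q.E.D.*

A *cell* of scale $r$ is a set

$$Q=\{x:\ |x-x_Q|\le\rho r,\ \ r\le R(x)\le2r\}$$

with $x_Q\in Q$. Put $\sigma_i=\sigma_i(Q)=1+|X_i-x_Q|/r$, so that $1+u_i\asymp\sigma_i^2$ on $Q$.

A *cluster* for $Q$ is either $I=\emptyset$, or a set $I$ of at least $k$ indices with a marked element $z$ such that $|X_i-X_z|\le r/(2t)$ for all $i\in I$, where $t=\sigma_z$. Define

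$$\omega=\frac1k\sum_{i\notin I}e^{-2\sigma_i},\qquad v=\sup_Q\sum_{i\in I}\pi_i\frac{|X_i-X_z|^2}{r^2},\qquad \chi(s)=\min(s,\sqrt s).$$

The pair $(Q,I)$ is *critical* if $I\neq\emptyset$ and

$$t\ge K_0(1+\omega),\qquad t^2/K_0\le\log(|I|/k)\le K_0t^2 .$$

A critical cluster is distant, but large enough for its weight to compete with that of the neighbors. Set $L=\log t$ for a critical pair and $L=1$ otherwise.

**Lemma 2.** *There are constants $\rho\in(0,1/4]$ and $K_0\ge3$, depending only on $d$ and $\alpha$, such that for every cell and cluster*

$$\int_QG\lesssim L\,\chi(\omega)+v+\min(\gamma/r,\ r/\gamma).$$

**Proof**

The statement is invariant under dilations. The derivative of $u_i$ along a line is at most $(\sqrt{2u_i}/\alpha+2u_i)/R$ in absolute value. We may therefore take $r\ge1$ to be a constant so large that each $\log(1+u_i)$ is $\frac12$-Lipschitz on $B(x_Q,r/4)$. Set $\rho=1/(112dr)$, so that $\theta=|x-x'|\le1/(56d)$ for $x,x'\in Q$. If $\gamma>1$, the bound $G\le\gamma^{-d}$ suffices, so assume $\gamma\le1$.

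*Step 1: tame sets.* Place the origin at any point of $Q$ and let $|\ell|=1$. Put

$$a_i=\ell(X_i)^2+\gamma^2|\nabla\ell|^2\lesssim\sigma_i^2,\qquad q_x(\ell)=\frac1k\sum_iw_i(x)a_i .$$

Then $\|\ell\|_x^2=q_x(\ell)/q_x(1)$ and $q_x(1)\gtrsim1$. Split $q=q^I+q^O$ according to whether $i\in I$.

The Lipschitz bound gives $w_i(x')\lesssim w_i(x)^{1-\theta/2}$. Since $w_i^{1/2}a_i\lesssim e^{-2\sigma_i}$, Hölder's inequality yields $q^O_{x'}\lesssim(q^O_x)^{1-\theta}\omega^\theta$. Let $\Phi(s)=s+\min(\sqrt s,\theta^8)$. Considering $s\ge\theta^8$ and $s<\theta^8$ separately shows that $s^{1-\theta}\lesssim\Phi(s)$. Hence

$$q^O_{x'}\lesssim B\,\Phi(q^O_x),\qquad B=(1+\omega)^{1/(56d)} .$$

Call a compact set $E\subset Q$ *tame* if $q^I_{x'}\lesssim\Phi(q^I_x)$ for all $x,x'\in E$ and all such $\ell$. On a tame set, $q_{x'}\lesssim B\Phi(q_x)$. Taking $\ell=1$ and exchanging the two points gives $q_x(1)\lesssim Bq_{x'}(1)$. Therefore $\|\ell\|_{x'}^2\lesssim B^2\Phi(\|\ell\|_x^2)$.

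For each integer $l\ge1$, Lemma 1 now applies to $E\cap\{\Delta\le l\}$, with the origin in that set and $A\lesssim Bl$. Summing over $l$,

$$\int_Eg\,e^{\Delta^2/8}\lesssim(1+\omega)^{1/4}\qquad\text{for tame }E. \tag{3}$$

If $I=\emptyset$, then $Q$ is tame and $\omega\gtrsim1$, and we are done. Assume from now on that $I\ne\emptyset$.

*Step 2: a lower bound on $\Delta$.* Since $|I|\ge k$, we have $|x-X_z|\ge R(x)-r/2\ge r/2$, and so $|x-X_z|\asymp tr$ on $Q$. Let $V=\gamma^2+\sum_i\pi_i|X_i-X_z|^2$. Both $\|C\|$ and $|\mu-X_z|^2$ are at most $V$, so $|x-X_z|\le(1+\Delta)\sqrt V$. Using $|X_i-X_z|\le(\sigma_i+t)r$ for $i\notin I$, we get

$$\frac1{1+\Delta^2}\lesssim\frac{k\omega}W+\frac{v+\gamma^2/r^2}{t^2}. \tag{4}$$

*Step 3: two kinds of tame sets.* For $i\in I$ we have $|u_i-u_z|\lesssim1$. Therefore $q_x^I\asymp\eta(x)\bar q$, where

$$\eta=|I|w_z/k,\qquad \bar q=|I|^{-1}\sum_{i\in I}a_i\lesssim t^2,\qquad |\log\eta(x)-\log\eta(x')|\lesssim t^2\theta .$$

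The following subsets of $Q$ are tame:

- type A: $\{e^j\le\eta\le e^{j+1}\}$, for $j\in\mathbf Z$;
- type B: $\{\eta\le t^{-18},\ (3/2)^j\le\log(1/\eta)\le(3/2)^{j+1}\}$, for $j\ge0$.

This is clear for type A, and for type B when $\theta\le t^{-2}$. For type B with $\theta>t^{-2}$, we have both $q^I_{x'}\lesssim t^{-16}\le\theta^8$ and $q^I_{x'}\lesssim\eta(x)^{2/3}\bar q\lesssim(q^I_x)^{1/2}$.

*Step 4: covering the cell.* On $Q$, the function $\log\eta$ ranges over an interval of length $\lesssim t^2$. Consider three regions.

- The region $\eta\le t^{-18}/e$ is covered by $\lesssim\log(2+t)$ sets of type B.
- The region $t^{-18}/e\le\eta\le(1+\omega)t^2$ is covered by $\lesssim\log(2+t)+\log(2+\omega)$ sets of type A.
- The region $\eta\ge(1+\omega)t^2$ is covered by $\lesssim t^2$ sets of type A. Since $W/k\gtrsim\eta$, inequality (4) gives $1+\Delta^2\gtrsim t^2$ there. By (3), this whole region contributes $\lesssim(1+\omega)^{1/4}$ to $\int g$.

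If the pair is critical, or if $t<K_0(1+\omega)$, it follows from (3) that

$$\int_Qg\lesssim L\,(1+\omega)^{1/2}. \tag{5}$$

In the remaining cases $t\ge K_0(1+\omega)$, and $u_z\asymp t^2$ once $K_0$ is large. If $\log(|I|/k)>K_0t^2$, then $Q$ lies in the third region. If $\log(|I|/k)<t^2/K_0$, then $\log(1/\eta)\asymp t^2$, so $\lesssim1$ sets of type B cover $Q$. Thus (5) always holds.

For $\omega\ge1$ the lemma follows from (5). For $\omega<1$, combine (4) and (5) and use $L\lesssim t^2$.

*Q.E.D.*

Fix a length $h>0$ with $h\ge\gamma$. For $a\in\mathbf Z$ and $r=2^ah$, cover $S_a=\{r\le R\le2r\}$ by cells whose centers form a maximal $\rho r$-separated subset of $S_a$. These are the cells of *level* $a$. Separation gives $\sum_Qe^{-\sigma_i(Q)/2}\lesssim1$ at each level, for each $i$.

Let $H(Q)=k^{-1}\sum_ie^{-\sigma_i}$. Then $H\gtrsim1$ and $\sum_QH(Q)\lesssim n/k$ at each level, so a level has $\lesssim n/k$ cells. Lemma 2 with $I=\emptyset$ gives, for every $K\ge1$,

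$$\int_QG\lesssim H(Q)^{1/2},\qquad \sum_{Q\text{ of level }a,\ H(Q)>K}\ \int_Qf^{WN}\lesssim K^{-1/2}. \tag{6}$$

To sum over levels we borrow two standard devices: shifted dyadic grids (see [7]) and descent to the most populated child [13]. For each $e\in\{\pm\frac13\}^d$, the cubes of level $b$ are

$$2^bh\big([0,1)^d+(-1)^be+j\big),\qquad j\in\mathbf Z^d .$$

Each of these $2^d$ grids is nested. Any set of diameter less than $2^bh/3$ lies in a cube of level $b$ of one of them. In each grid, one *central* cube of level $b$ contains $\{|x|<2^bh/3\}$.

Let $\#D$ be the number of data points in a cube $D$, and call $D$ *full* if $\#D\ge k$. In a given grid, let $D$ be the cube of level $b$ containing $X_i$. Set $\psi_i(b)=\sqrt{k/\#D}$ if $D$ is full, and $\psi_i(b)=2$ otherwise. As $b$ increases, $\psi_i$ decreases from $2$ to $\sqrt{k/n}$. Define

$$\delta_i(b)=\sum_{\text{grids}}\big(\psi_i(b-1)-\psi_i(b)\big),\qquad \delta(b)=\frac1n\sum_i\delta_i(b),\qquad \Theta_s=\sum_{|b|>s}\delta(b)\log\log(16+|b|).$$

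Note that $\sum_b\delta(b)\le2^{d+1}$.

**Lemma 3.** *For all integers $s\ge s_0(d)$,*

$$\sum_{|a|\ge2s}\int_{S_a}f^{WN}\lesssim\Theta_s+\frac1s .$$

**Proof**

Let $P$ be a full cube of level $b_1$. Let $P^*$ be a most populated subcube of level $b_0<b_1$ if that subcube is full, and $P^*=\emptyset$ otherwise. If $X_i$ lies in another subcube $D$ of level $b_0$, then either $D$ is not full or $\#P\ge2\#D$. In both cases $\psi_i(b_1)\le\psi_i(b_0)/\sqrt2$. Hence

$$\chi(\#D/k)\le\frac1k\sum_{X_i\in D}\psi_i(b_0)\lesssim\frac1k\sum_{X_i\in D}\ \sum_{b_0<b\le b_1}\delta_i(b)\qquad(D\neq P^*). \tag{7}$$

*Step 1: choosing the clusters.* At level $a$, put $\lambda=\log(16+|a|)$ and $J=J(a)=\lceil\log_2(50d\lambda)\rceil\asymp\log\lambda$. By (6), the cells with $H>e^{4\lambda}$ carry mass $\lesssim e^{-2\lambda}$. Since $\sum_{|a|\ge2s}e^{-2\lambda}\lesssim1/s$, we discard them.

For each remaining cell $Q$, choose a cube $P\supset B(x_Q,8\lambda r)$ of level $a+J$. It is full. Take $P^*$ at level $a-2dJ$ as above, and let $I$ index the points of $P^*$.

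If $P^*\neq\emptyset$, pass repeatedly to a most populated full child, until there is none. This gives a chain $P^*=D_0\supset\dots\supset D_q$. Put $D_{q+1}=\emptyset$ and choose $X_z\in D_q$. Then $t\le1+\sqrt d\,2^J$ and $\operatorname{diam}P^*\le r/(2t)$, so $I$ is a cluster, and $L\lesssim J$. We now sum the three terms of Lemma 2, each multiplied by $k/n$.

*Step 2: the regularizer.* For $a\ge2s$, level $a$ contributes $\lesssim2^{-a}$. For $a\le-2s$, each center $x_Q$ lies in a full cube of level $a+4$, and such a cube holds $\lesssim1$ centers. The number of cells is therefore

$$\lesssim\frac1k\sum_i\sum_{b\le a+4}\delta_i(b)\le\frac nk\,\Theta_s .$$

Since $\sum_a\min(\gamma/r,r/\gamma)\le4$, the total is $\lesssim\Theta_s+1/s$.

*Step 3: the term $v$.* Let $D_l$ have level $b$. The points of $D_l\setminus D_{l+1}$ are within $\sqrt d\,2^bh$ of $X_z$. Any cube $D$ has $\pi$-weight $\lesssim\min(1,\#D/k)\le\chi(\#D/k)$. Applying (7) to the children of $D_l$,

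$$v\lesssim\frac1k\sum_{X_i\in P}\ \sum_{b\le a-2dJ}4^{b-a}\delta_i(b).$$

A given point lies in $P$ for $\lesssim2^{dJ}$ cells of level $a$. So this level contributes $\lesssim\sum_{b\le a}2^{b-a}\delta(b)$, and the total is again $\lesssim\Theta_s+1/s$.

*Step 4: the main term.* The points outside $P$ contribute at most $e^{-8\lambda}H\le e^{-4\lambda}$ to $\omega$. The function $\chi$ is increasing and subadditive, and $\chi(\epsilon y)\le\sqrt\epsilon\,\chi(y)$ for $\epsilon\le1$. Also, $\sigma_i$ varies by at most 1 within a cube of level $a-2dJ$. So (7) gives

$$\chi(\omega)\lesssim e^{-4\lambda}+\frac1k\sum_ie^{-\sigma_i}\sum_{|b-a|\le2dJ}\delta_i(b).$$

The first term contributes $\lesssim Je^{-4\lambda}\lesssim e^{-2\lambda}$ per level.

For large $s_0$, the conditions $|a|\ge2s$ and $|b-a|\le2dJ(a)$ force $|b|>s$ and $J(a)\asymp J(b)$. Given $b$, they hold for $\lesssim J(b)$ levels $a$. It remains to prove that, for each $i$ and $b$,

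$$\sum_QL(Q)\,e^{-\sigma_i(Q)}\lesssim J(b), \tag{8}$$

where the sum runs over the retained cells of these levels.

Let $K_1\ge12K_0$ be a large constant. A cell that is not critical, or that has $t<K_1\lceil\sigma_i\rceil$, satisfies $Le^{-\sigma_i}\lesssim e^{-\sigma_i/2}$. Such cells contribute $\lesssim1$ per level.

Now fix an integer $\sigma$, and consider the critical cells with $\lceil\sigma_i\rceil=\sigma$ and $t\ge K_1\sigma$. We claim that any two of them, $Q$ and $Q'$, satisfy

$$r'>4K_0r\quad\Longrightarrow\quad t'\ge t^2 .$$

The triangle inequality through $x_Q$ and $X_i$ gives $\sigma_j(Q')\le tr/r'+2\sigma\le2t$ for every $j\in I$.

Suppose that more than half of $I$ lay in $I'$. Then $t'\le tr/r'+3\sigma<t/(2K_0)$. But criticality would give $K_0t'^2\ge\log(|I|/2k)\ge t^2/(2K_0)$, a contradiction. So at least half of $I$ is outside $I'$, and

$$t'\ge\omega'\ge\tfrac12e^{t^2/K_0-4t}\ge t^2$$

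when $K_1$ is large. This proves the claim.

Split the levels into residue classes modulo a fixed integer larger than $\log_2(4K_0)$. Within a class, $\log t$ at least doubles from one occupied level to the next, and it stays $\lesssim J(b)$. Each level has $\lesssim\sigma^d$ of these cells. They therefore contribute $\lesssim\sigma^de^{-\sigma}J(b)$, and summing over $\sigma$ gives (8).

*Q.E.D.*

From now on the data are i.i.d. with law $F$ and density $f_n$.

**Lemma 4.** *For every $b$,*

$$\mathbb E\sum_{b'\le b}\delta(b')\lesssim\sum_{\text{grids}}\ \sum_{D\text{ of level }b}F(D)\min\big(1,\,nF(D)/k\big).$$

*If a Borel set $B$ meets at most $N$ non-central cubes of level $b$ in each grid, then*

$$\mathbb E\sum_{b'>b}\delta(b')\lesssim\sqrt{Nk/n}+F(B^c).$$

**Proof**

Work in one grid. The first sum equals $n^{-1}\sum_i(2-\psi_i(b))$, which is at most twice the fraction of points in full cubes. Given $X_1\in D$, Markov's inequality bounds the probability that $D$ is full by $2nF(D)/k$.

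The second sum equals $n^{-1}\sum_i\psi_i(b)-\sqrt{k/n}$. A cube $D$ contributes at most $2\min(\#D,\sqrt{k\#D})/n$ to the average. The central cube contributes at most $\sqrt{k/n}$, because $n\ge4k$. Apply Cauchy–Schwarz to the other cubes that meet $B$, and count the points in the rest.

*Q.E.D.*

To treat densities and manifolds together, let $1\le m\le d$, $h=(k/n)^{1/m}$ and $\kappa=\kappa_d/\kappa_m$. Assume that $k\to\infty$, $k/n\to0$ and $\gamma=o(h)$. If $m<d$, let $\tau=\tau_n>0$ satisfy $\tau=o(h)$ and $\gamma=o(\tau)$.

Given a point $y$ and an $m$-dimensional subspace $T$, write $x-y=h\xi+\tau\zeta$ with $\xi\in T$ and $\zeta\in T^\perp$. Call $y$ *regular* if, for some $T$, some $p>0$ and some positive definite $\Gamma$ on $T^\perp$, the function $f_y(x)=p\,\tau^{m-d}\mathcal N(\zeta;0,\Gamma)$ satisfies

$$h^{-m}\int|f_n-f_y|\,e^{-c|x-y|^2/h^2}(1+|\zeta|)^4\,dx\to0\qquad\text{for all }c>0. \tag{9}$$

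When $m=d$, we take $\tau=0$, $\zeta=0$ and $f_y=p$.

**Lemma 5.** *Let $y$ be regular, $A>0$ and $r_0=(pV_m)^{-1/m}$. Then, in probability,*

$$\inf_{B(y,Ah)}R/h\to r_0,\qquad h^{-m}\int_{B(y,Ah)}|f^{WN}-\kappa f_n|\to0,$$

*and $f^{WN}(y)\to p$ if $m=d$. This remains true if $X_1$ is replaced by a point $y+O_P(\tau)$.*

**Proof**

Put $U_i=(X_i-y)/h$. Let $\varphi(U,\zeta)$ be the indicator of a ball in $U$, or a continuous function that is $O(e^{-c|U|^2}(1+|\zeta|)^2)$. By (9), the sum $k^{-1}\sum_i\varphi(U_i,\zeta_i)$ has variance $O(1/k)$, and its mean tends to

$$p\iint\varphi(\xi,\zeta)\,\mathcal N(\zeta;0,\Gamma)\,d\xi\,d\zeta .$$

Replacing $X_1$ changes the sum by $o_P(1)$.

For the ball $B(U,r)$ the limit is $pV_m(r^2-|U^\perp|^2)_+^{m/2}$, where $U^\perp$ is the component in $T^\perp$. Hence

$$R(y+hU)/h\to r(U):=(r_0^2+|U^\perp|^2)^{1/2}.$$

The convergence is uniform on $|U|\le A$, because $R$ is Lipschitz.

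Next let $\varphi$ be a Gaussian window times a monomial of degree at most 2 in $(\xi,\zeta)$. The convergence is uniform over compact sets of centers and positive widths, since the derivatives in these parameters are dominated by a single admissible $\varphi$. In the coordinates $(\xi,\zeta)$, and uniformly for $x=y+hU$ with $|U|\le A$, we obtain

$$\mu(x)=(\xi,0)+o_P(1),\qquad C(x)=\alpha^2r(U)^2I\oplus\Gamma+o_P(1).$$

Since $dx=h^m\tau^{d-m}d\xi\,d\zeta$ and $k/n=h^m$, it follows that

$$\tau^{d-m}f^{WN}(x)\to\kappa_d(2\pi\alpha^2r_0^2)^{-m/2}\mathcal N(\zeta;0,\Gamma)=\kappa p\,\mathcal N(\zeta;0,\Gamma),$$

uniformly for bounded $\zeta$. With probability tending to 1, the left side is dominated on the whole ball by a fixed Gaussian function of $\zeta$. Integrate and use (9).

*Q.E.D.*

**Lemma 6.** *Suppose that $X_1=Y+O_P(\tau)$, where $(Y,X_1)$ is independent of the other points and $Y$ is almost surely regular, with a law that does not depend on $n$. If $\lim_{s\to\infty}\limsup_n\mathbb E\Theta_s=0$, then $\mathbb E\int|f^{WN}-\kappa f_n|\to0$.*

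**Proof**

Let $E$ be the union of the cells with $|a|<2s$ and $H\le K$. Lemma 3 and (6) give

$$\int_{E^c}f^{WN}\lesssim\Theta_s+1/s+sK^{-1/2}.$$

Every point of $E$ lies in at least $k$ of the balls $B_i=B(X_i,4^sh)$. By (6), $h^{-m}\int_{E\cap B_i}f^{WN}$ is at most a constant $K'(s,K,d,\alpha)$. Therefore

$$\int_E(f^{WN}-\kappa f_n)_+\le\frac1n\sum_i\min\Big(K',\ h^{-m}\int_{B_i}|f^{WN}-\kappa f_n|\Big).$$

The expectation of the right side tends to 0, by symmetry, Lemma 5 applied conditionally on $Y$, and bounded convergence. Letting $K\to\infty$ and then $s\to\infty$ gives $\mathbb E\int(f^{WN}-\kappa f_n)_+\to0$.

For almost every $x$, exactly $k$ points satisfy $|x-X_i|\le R(x)$. Hence

$$\mathbb E\int f^{WN}=\mathbb E\ h^{-m}\int_{|x-X_1|\le R(x)}f^{WN}.$$

Given $Y$ and $A<r_0$, this domain contains $B(Y,Ah)$ with probability tending to 1. Moreover, $h^{-m}\int_{B(Y,Ah)}f^{WN}\to\kappa(A/r_0)^m$ in probability. Fatou's lemma gives $\liminf\mathbb E\int f^{WN}\ge\kappa$. As in Scheffé's lemma, we conclude from

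$$\int|f^{WN}-\kappa f_n|=2\int(f^{WN}-\kappa f_n)_+-\int f^{WN}+\kappa .$$

*Q.E.D.*

**Theorem 1.** *Let the data be i.i.d. from any density $f$ on $\mathbf R^d$. Fix $\alpha>0$, and let $k\to\infty$, $k/n\to0$ and $0\le\gamma=o((k/n)^{1/d})$. Then $f^{WN}(x)\to f(x)$ in probability at every Lebesgue point with $f(x)>0$. If $f$ satisfies (1), then*

$$\mathbb E\int_{\mathbf R^d}|f^{WN}-f|\to0 .$$

**Proof**

Take $m=d$. At a Lebesgue point $y$, the integral $\int_{B(y,r)}|f-f(y)|$ is $o(r^d)$ as $r\to0$ and $O(r^d)$ for all $r$. So $y$ is regular if $f(y)>0$, and Lemma 5 gives the first claim. For the second, we check the condition of Lemma 6 with $Y=X_1$.

Let $b\ge0$, and let $F'$ be the restriction of $F$ to $\{f>2^{b/2}\}$. In each grid, the cubes of level $-b$ with $F'(D)\ge F(D)/2$ have total probability at most $2F'(\mathbf R^d)$. The others satisfy $nF(D)/k\le2\cdot2^{b/2-bd}$.

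The ball $B(0,2^{b/2})$ meets $\lesssim(2^{b/2}h)^{-d}$ non-central cubes of level $b$; it meets none if its radius is below $2^bh/3$. Lemma 4 now gives, uniformly in $n$,

$$\mathbb E\sum_{|b'|>b}\delta(b')\lesssim2^{-b/4}+\mathbb P(Z>b),\qquad Z=2\log_2\big(1+|X_1|+f(X_1)\big).$$

Summation by parts yields

$$\mathbb E\Theta_s\lesssim2^{-s/8}+\mathbb E\big[\log\log(17+Z)\,\mathbf 1_{Z>s}\big],$$

which tends to 0 as $s\to\infty$ by (1).

*Q.E.D.*

The next theorem shows that the factor $\log t$ in Lemma 2 really occurs.

**Theorem 2.** *Let $d$, $\alpha$ and the sequences $k,\gamma$ be as in Theorem 1. Let $\Psi\ge0$ be nondecreasing, with*

$$\liminf_{s\to\infty}\frac{\Psi(s)}{\log\log\log s}=0 .$$

*Then there is a $C^\infty$ density $f\le1$ with $\int f(x)\Psi(|x|+f(x))\,dx<\infty$ such that $\int f^{WN}\to\infty$ in probability along a subsequence.*

**Proof**

We measure mass in units of $k$ points, so that $R$ is the radius of a ball of mass 1.

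*Step 1: a block on the line.* Let $t$ be a large integer and $M=\lceil e^{t^2/(2\alpha^2)}\rceil$. For $x\in\mathcal I=(1/t,1/4)$, put

$$\varrho(x)=\frac{t+x}{\sqrt{t^2+4\alpha^2\log(t/x)}},\qquad\text{so that}\qquad M\exp\Big(-\frac{(t+x)^2}{2\alpha^2\varrho(x)^2}\Big)\asymp\frac{x^2}{t^2}. \tag{10}$$

On $\mathcal I$, both $\varrho-1$ and $\varrho'$ are $O(1/t)$.

Let $U$ have a $C^\infty$ density, bounded by 10 and positive exactly on $\mathcal I$. A *block* consists of mass $1-t^{-2}$ in a smooth bump on $[-t^{-2},t^{-2}]$, plus $t^{-2}$ times the law of $U-\varrho(U)$, plus $t^{-2}$ times the law of $U+\varrho(U)$.

For $x\in\mathcal I$, the interval with center $x$ and radius $\varrho(x)$ contains $U-\varrho(U)$ exactly when $U\ge x$, and $U+\varrho(U)$ exactly when $U\le x$. Its mass is therefore 1. Smaller radii give strictly less mass, and larger radii strictly more.

*Step 2: many blocks sharing one cluster.* Put mass $M$ in a smooth bump on $[0,1]$. Add the images of the block under $x\mapsto t^{3l}(t+x)$, for $l=1,\dots,M$. The total mass is between $2M$ and $3M$. Take the product with a fixed smooth probability density on the unit ball of $\mathbf R^{d-1}$, and repeat it with period $t^{6M}$ in every coordinate. The resulting measure $\nu$ has a smooth density $\lesssim M$.

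Use the coordinates of block $l$: divide by $t^{3l}$, then subtract $t$ from the first coordinate. Let $\varepsilon=t^{-3l}$, and take a test point $(x,x^\perp)$ with $x\in\mathcal I$ and $|x^\perp|\le\varepsilon$. The balls around it with radii $\varrho(x)\mp3t^{-3}$ have $\nu$-mass below 1 and above 1, respectively.

Fit the Gaussian to $\nu$, with $\gamma=0$ and any $R$ between these radii. Within the same period the weighted measure is a product. Along the first axis it has the following parts.

- The central bump of block $l$ has weight $\asymp1$. The rest of that block has weight $\lesssim t^{-2}$ and lies in $[-2,2]$.
- The mass $M$ and the earlier blocks lie in $[-t,-t+2t^{-2}]$. By (10), their weight is $\asymp x^2/t^2$.
- The later blocks are at distance at least $t^4/2$. They contribute $O(t^{-4})$ to the moments of order at most 2.

So the first coordinate has mean $O(x/t)$ and variance $\asymp x^2$. The other coordinates have mean $O(\varepsilon)$ and covariance $\asymp\varepsilon^2I$. The other periods are at distance $\gtrsim t^{3M}$ and change the moments by $o(\varepsilon^2t^{-4})$. Hence

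$$G\gtrsim\frac1{x\,\varepsilon^{d-1}},$$

and the integral of $G$ over these test points is $\gtrsim\log t$.

*Step 3: one sample size.* Fix $t$ and $\epsilon\in(0,1)$, and let $h=(k/n)^{1/d}$. Dilate $\nu$ by $M^2h$ and multiply its mass by $k/n$. Keep a cubical array of $\lfloor(\epsilon/3M)^{1/d}/h\rfloor^d$ periods. This measure has a smooth density at most 1 and total mass at most $\epsilon$. It fits in a cube of side $\Lambda(t)=M^2t^{6M}$.

Suppose that $f$ equals this density plus a remainder supported at distance at least 1. Consider a block in the concentric array of half the side length. As $n\to\infty$, the measure $k^{-1}\sum_i\delta_{X_i}$, in the coordinates of that block, converges in probability to $\nu$ on balls and on functions with Gaussian decay. Indeed, the variances are $O(1/k)$, and the remainder has expected mass at most $h^{-d}$ at distance at least a constant times $1/h$. The convergence is uniform in the block and in the remainder.

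As in Lemma 5, the weighted moments converge uniformly in the bandwidth, and $\gamma=o(h)$ is negligible. So the lower bound on $G$ holds for the sample at each test point, with probability tending to 1. By Fubini and Markov, each such block carries $\int G\gtrsim\log t$ with probability tending to 1, uniformly.

There are $\gtrsim\epsilon n/k$ such blocks, and their sets of test points are disjoint. By Markov's inequality, at least half of them satisfy the bound with probability tending to 1. In that case

$$\int f^{WN}\gtrsim\epsilon\log t. \tag{11}$$

*Step 4: one density.* We have $\log\log\log\Lambda(t)\sim2\log t$. By the hypothesis on $\Psi$, we can choose large integers $t_j$ such that $\Lambda_j=\Lambda(t_j)$ satisfies

$$\Lambda_{j+1}\ge2\Lambda_j,\qquad \log t_j\ge4^j\big(1+\Psi(4\sqrt d\,\Lambda_j)\big).$$

Put $\epsilon_j=2^j/\log t_j\le2^{-j}$. Choose increasing $n_j$ so that (11) holds for $(t_j,\epsilon_j,n_j)$ with probability at least $1-1/j$.

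Place the $j$-th array in $[2\Lambda_j,3\Lambda_j]^d$, and spread the remaining mass smoothly on $[-2,0]^d$, with density at most 1. The $j$-th array contributes at most $2^{-j}$ to $\int f\Psi$. At sample size $n_j$, (11) reads $\int f^{WN}\gtrsim2^j$.

*Q.E.D.*

Dividing by the integral does not repair this example. By the pointwise part of Theorem 1, the normalized estimate has $L^1$ error tending to 2 along the subsequence.

## 5 The Spiral and Other Manifolds

The experiment in [15] adds small Gaussian noise to a spiral and normalizes each estimator numerically. We analyze a general form of that setting.

Let $\mathcal M\subset\mathbf R^d$ be an embedded $C^2$ submanifold of dimension $1\le m<d$. Let $Y$ have a bounded measurable density on $\mathcal M$, with compact support $\mathcal S\subset\mathcal M$. Let $\Sigma(y)$ be a measurable covariance matrix whose eigenvalues are bounded away from $0$ and $\infty$. The data have the density $f_n$ of

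$$X=Y+\tau_n\Sigma(Y)^{1/2}N,$$

where $N$ is standard Gaussian and independent of $Y$. In this section, constants may also depend on the law of $Y$, on $\mathcal M$ and on $\Sigma$.

**Theorem 3.** *Let $\tau=\tau_n\to0$.*

*(a) If $k\to\infty$, $n\tau^m=o(k)$, $k=o(n\tau^{m/2})$ and $\gamma=o(\tau)$, then*

$$\mathbb E\int\Big|f^{WN}-\frac{\kappa_d}{\kappa_m}f_n\Big|\to0,\qquad\text{and hence}\qquad \mathbb E\int\Big|\frac{f^{WN}}{\int f^{WN}}-f_n\Big|\to0 .$$

*Such a sequence $k$ exists whenever $n\tau^{m/2}\to\infty$.*

*(b) If $n\tau^m\to0$, the $L^1$ distance from $f_n$ to the set of all mixtures of $n$ spherical Gaussians tends to 2.*

**Proof**

We have $\mathbb P(Y\in B(x,r))\lesssim r^m$ for all $x$ and $r$. The noise densities are dominated by a constant times one spherical Gaussian density. Hence $F(B(x,r))\lesssim r^m$ as well, uniformly in $n$.

(a) The hypotheses say that $\tau=o(h)$ and $h^2=o(\tau)$. The first part of Lemma 4, at level $-b\le0$, gives the bound $2^{-bm}$.

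For the second part, let $B$ be the neighborhood of $\mathcal S$ of radius $2^bh/4$. It meets $\lesssim(2^bh)^{-m}$ non-central cubes of level $b$, and none when $2^bh$ is large. Also, $F(B^c)\lesssim4^{-b}$. So $\mathbb E\Theta_s\to0$ as $s\to\infty$, uniformly for large $n$.

It remains to check that $Y$ is almost surely regular. Let $y$ be a Lebesgue point of $\Sigma$ and of the density of $Y$, at which that density equals $p>0$. Translate $y$ to $0$, let $T$ be the tangent space, and let $\Gamma$ be the compression of $\Sigma(0)$ to $T^\perp$. Then

$$f_y=p\int_T\mathcal N(\cdot\,;e,\tau^2\Sigma(0))\,de .$$

Let $\varphi$ be the weight in (9). Every $y'\in\mathcal S\cup T$ satisfies $|y'^\perp|\lesssim|y'|^2$, and eventually $h^2\le\tau\le h$. So the integral of $\varphi^2$ against the Gaussian component centered at $y'$ is $O(e^{-c'|y'|^2/h^2})$, for some $c'>0$. The components centered outside $B(0,Ah)$ therefore contribute an amount to (9) that tends to 0 as $A\to\infty$, uniformly in $n$.

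Near $0$, write $\mathcal M$ as a graph over $T$. Let $q(e)$ and $\Sigma_e$ be the density of $Y$ and the noise covariance in this chart. Pair the components of $f_n$ and $f_y$ that lie over $e=h\xi$. For $|\xi|\le A$, their $L^1$ distance is

$$\lesssim|q(h\xi)-p|+\|\Sigma_{h\xi}-\Sigma_0\|+A^2h^2/\tau .$$

The integral of this bound over $|\xi|\le A$ tends to 0. Cauchy–Schwarz, with the bound on $\varphi^2$, now gives (9). Lemma 6 applies.

For the last sentence of (a), round the geometric mean of $\max(1,n\tau^m)$ and $n\tau^{m/2}$.

(b) Fix $K>1$ and a mixture with centers $c_1,\dots,c_n$. Let $E$ be the $K\tau$-neighborhood of $\mathcal S$, with the balls $B(c_j,K^3\tau)$ removed. Then

$$F(E^c)\lesssim K^{-2}+n(K^3\tau)^m .$$

A component with standard deviation $r\le K^2\tau$ gives $E$ mass at most $d/K^2$. For $r>K^2\tau$, the neighborhood has volume $\lesssim r^m(K\tau)^{d-m}$ in any ball of radius $r$. The component then gives $E$ mass $\lesssim(K\tau/r)^{d-m}\le1/K$. Let $n\to\infty$, and then $K\to\infty$.

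*Q.E.D.*

Thus, for $n^{-2/m}\ll\tau\ll n^{-1/m}$, the normalized estimator is consistent, while Parzen windows have the largest possible limiting error for every choice of bandwidth.

The normalization in the experiment of [15] is needed. For a curve in the plane, the raw integral tends to $\kappa_2/\kappa_1=4\alpha/\sqrt{2\pi}$, which is about $0.37$ at the value $\alpha=0.23$ used there. Normalizing constants also depend on the intrinsic dimension for noiseless data on a manifold [10].

## 6 Conclusions

For nondecreasing $\Psi\ge0$, the condition $\int f\,\Psi(|x|+f)<\infty$ guarantees $L^1$ consistency of the locally weighted Gaussian estimator if and only if $\liminf_{s\to\infty}\Psi(s)/\log\log\log s>0$. After normalization, the same estimator recovers densities near manifolds at noise levels where spherical kernels fail. All results are for fixed dimension, and rates of convergence in $L^1$ remain to be found.
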